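# Optimal Settling Time of Rotational Workload Partition under Static Cooperative Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rotational coverage control, $N$ agents divide an annular region by radial bars and move the bars until all sectors carry the same workload. This paper determines how fast static cooperative laws can do this. Under such a law, all agents use one memoryless rule, which sets the rate at which a bar sweeps workload as a monotone, 1-Lipschitz function of the two adjacent workloads. The initial workloads lie in $(0,1]$ and their mean is unknown. For a small absolute tolerance $\epsilon$ and $L=\ln(1/\epsilon)$, the optimal worst-case settling time is $\Theta(NL\min\{N,L\})$. If a set of mean workloads of measure $\delta\le1/16$ may be disregarded, it is $\Theta(NL\min\{N,L,\sqrt{L\ln(1/\delta)}\})$. For large teams, the exponent of the logarithm is thus $2$ in the worst case and $3/2$ for fixed $\delta>0$. The optimal laws are built from the Takagi function and keep the bars rotating. Every law in the class that leaves equitable partitions at rest needs time $\Omega(N^2L)$.

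**Keywords:** coverage control, equitable partition, settling time, lower bound, cooperative systems

## 1 Introduction

Teams of mobile robots often share a monitoring task by assigning one subregion to each robot. Voronoi partitions serve to reduce the cost of reaching events [2], while equitable partitions give all robots the same amount of work [3]. When the workload is not known in advance, the partition has to be found online, and the time this takes limits the size of the team.

Zhai and Fan [1] proposed a simple scheme for annular regions. Each agent owns a radial bar, which turns at a speed proportional to the difference of the two adjacent workloads. They show that the bars never collide, that the mean phase is conserved, and that the workloads equalize exponentially. A circular search then repeats the balancing at many phases to lower the service cost. Later work removes the common reference point [4] and treats surfaces with several holes [5]. However, the partition dynamics of [1] is a diffusion. At unit gain it needs time of order $N^2\ln(1/\epsilon)$, even on a uniform circular annulus.

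Quadratic time is typical of static laws. Up to logarithms, it is the time obtained for spacing agents on a circle [6] and for nonuniform coverage of a line [7]. Olshevsky and Tsitsiklis [8] proved that smooth memoryless averaging on a line needs $\Omega(N^2\ln(1/\epsilon))$ rounds, where $\epsilon$ is relative to an arbitrarily small initial disagreement. A diffusive obstruction also holds for random allocation rules based on local load differences [10]. Nearly linear time is achieved in [7, 9] by using additional state variables and an estimate of $N$. These results leave open what a static nonlinear law can achieve on a ring at a given absolute tolerance.

This paper answers that question for the static cooperative laws of bounded gain specified in Definition 2.1. With $L=\ln(1/\epsilon)$ and $\epsilon$ small, the contributions are the following.

1. Every such law needs time $\Omega(NL\min\{N,L,\sqrt{L\ln(1/\delta)}\})$ on a set of mean workloads of measure greater than $\delta$, for each $\delta\in[0,1/16]$. This holds even if the law is tuned to $N$, $\epsilon$ and $\delta$.
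2. An explicit law attains this bound outside a set of measure at most $\delta$. It does not depend on $N$, and each agent reads only its own workload and the density along its bar.
3. A single law, fixed for all $N$ and $\epsilon$, can have worst-case time $O(NL^2(\ln L)^\gamma)$ if and only if $\gamma>1$.

Several tools come from other fields. The workload dynamics is a monotone scheme for a scalar conservation law [11]. The decay of periodic waves under a nonlinear flux goes back to Lax [12], and follow-the-leader models are connected with such equations in [13]. Lemma 3.2 is a lattice version of Marconi's length estimate [14, (1.6)]. The monotonicity of cyclic sign changes is known [15, 16]. The flatness numbers follow Jones [17], and finding flat pieces of a Lipschitz function by increasing its slope is a standard idea in quantitative differentiation [18]. The main new step is Proposition 3.2. It shows that, for most mean workloads, the delays at successive scales add up instead of overlapping.

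Section 2 formulates the problem, and Section 3 proves the results. Section 4 compares specific laws, and Section 5 concludes.

## 2 Problem Formulation

As in [1], let $\Omega=\{(r,\theta): r_{in}(\theta)\le r\le r_{out}(\theta)\}$ carry a workload density $\rho$. Assume that
$$\omega(\theta)=\int_{r_{in}(\theta)}^{r_{out}(\theta)}\rho(r,\theta)\,r\,dr$$
is continuous and positive. There are $N\ge3$ bars, whose phases are lifted to $\mathbb R$ so that $\varphi_i<\varphi_{i+1}$ and $\varphi_{i+N}=\varphi_i+2\pi$ for $i\in\mathbb Z$. Agent $i$ serves the sector $E_i$ between $\varphi_i$ and $\varphi_{i+1}$. Put
$$x_i=\int_0^{\varphi_i}\omega(\theta)\,d\theta,\qquad m_i=x_{i+1}-x_i,\qquad \mu=\frac1N\sum_{i=1}^N m_i .$$
Thus $m_i$ is the workload of $E_i$ and $\mu$ is the mean workload. Sums over $i$ always run over one period.

The law of [1] is $\dot\varphi_i=\kappa_\varphi(m_i-m_{i-1})$. This paper studies the laws
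$$\dot\varphi_i=\frac{F(m_{i-1},m_i)}{\omega(\varphi_i)},\tag{1}$$
where $\omega(\varphi_i)$ is measured along the agent's own bar. They give
$$\dot x_i=F(m_{i-1},m_i),\qquad \dot m_i=F(m_i,m_{i+1})-F(m_{i-1},m_i).\tag{2}$$

**Definition 2.1.** A law $F:\mathbb R^2\to\mathbb R$ is *admissible* if it is nonincreasing in its first argument, nondecreasing in its second, and 1-Lipschitz in each. Its *drift* is the function $g(v)=F(v,v)$.

Monotonicity expresses cooperation: raising the load of a sector can only push its bars further inward. The Lipschitz bound fixes the unit of time, since multiplying $F$ by a constant merely rescales time. For constant $\omega$, the law of [1] is $F(a,b)=b-a$ after this rescaling.

The drift $g(\mu)$ is the rate at which the bars of an equitable partition sweep workload. It is 1-Lipschitz, because the two arguments of $F$ act with opposite signs.

A known upper bound on the initial workloads serves as the unit of workload, so $m(0)\in(0,1]^N$. Every such vector arises from some density and some initial phases. The agents do not know $\mu$.

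Let $T_F(N,\epsilon,\mu)$ be the least time after which $\max_i|m_i-\mu|\le\epsilon$ holds for every initial vector in $(0,1]^N$ with mean $\mu$. The goal is to determine
$$T^*(N,\epsilon,\delta)=\inf_{F}\ \inf_{|B|\le\delta}\ \sup_{\mu\in(0,1]\setminus B}T_F(N,\epsilon,\mu),\tag{3}$$
where $F$ is admissible and $|\cdot|$ denotes Lebesgue measure. Throughout, $L=\ln(1/\epsilon)$ and $D=\ln(1/\delta)$, with $D=\infty$ if $\delta=0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For a compact interval $I$, let $\ell_I$ be the affine function that agrees with $g$ at the ends of $I$, and let $s(I)\in[-1,1]$ be its slope. Define
$$\Delta(I)=\max_I|g-\ell_I|,\qquad \beta(I)=\Delta(I)/|I|,$$
with $\Delta=0$ for a single point.

## 3 Main Results

This section first shows that a nonlinear drift contracts the workloads, and constructs the fast laws. It then shows that a nearly affine drift causes a delay, and adds these delays over many scales.

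A vector $d\in\mathbb R^N$ is said to *alternate* if there are four cyclically ordered indices at which its entries have the strict signs $+,-,+,-$. Note that constant vectors and cyclic shifts of solutions solve the workload equation in (2).

**Lemma 3.1.** *Let $m$ and $w$ solve the workload equation for an admissible law.*

1. *The range $R(t)=[\min_i m_i(t),\max_i m_i(t)]$ satisfies $R(t')\subseteq R(t)$ for $t'\ge t$. In particular, the bars never collide.*
2. *The sum $\sum_i|m_i-w_i|$ is nonincreasing.*
3. *If $m-w$ does not alternate at some time, it does not alternate at any later time.*

*Proof.* Adding and subtracting $F(m_i,m_i)$ gives
$$\dot m_i=\alpha_i^+(m_{i+1}-m_i)+\alpha_i^-(m_{i-1}-m_i),\qquad \alpha_i^\pm(t)\in[0,1],\tag{4}$$
which implies Claim 1.

Put $d=m-w$. There are measurable $\alpha_i(t),\alpha_i'(t)\in[0,1]$ with
$$F(m_{i-1},m_i)-F(w_{i-1},w_i)=\alpha'_id_i-\alpha_id_{i-1}.$$
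Hence
$$\dot d_i=\alpha_id_{i-1}-(\alpha_{i+1}+\alpha_i')d_i+\alpha'_{i+1}d_{i+1}.$$
Approximate the coefficients in $L^1$ by step functions and apply the Lie product formula. The transition matrix is then a limit of products of *transfers*, each of which moves a fraction in $[0,1)$ of one entry $d_j$ to a neighboring entry $d_k$. A transfer does not increase the $\ell^1$ norm, which gives Claim 2.

The nonalternating vectors form a closed set. For Claim 3, it therefore suffices to show that $d$ alternates whenever its image $d'$ under a transfer does. Take four indices at which $d'$ alternates. They also work for $d$, unless $k$ is among them and $d_k$ lacks the strict sign of $d'_k$. In that case $d_j$ and $d_j'$ have the sign of $d'_k$. Since $j$ is adjacent to $k$, it is not among the four indices, and it can replace $k$. ∎

**Lemma 3.2.** *For every admissible law and every $T>0$,*
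$$T\,\Delta(R(T))\le2N|R(0)|.\tag{5}$$
*Consequently, let $0<\epsilon<1$, and suppose that $\beta(R)\ge b>0$ for every interval $R\subseteq[0,1]$ with $\mu\in R$ and $|R|>\epsilon$. Then*
$$T_F(N,\epsilon,\mu)\le\frac{4N}{b}\,\lceil\log_2(1/\epsilon)\rceil.\tag{6}$$

*Proof.* Write $R(T)=[\underline m,\overline m]$ with $\underline m<\overline m$, and fix a small $\eta>0$. Choose integers $i^-<i^+<i^-+N$ with $m_{i^-}(T)=\underline m$ and $m_{i^+}(T)=\overline m$.

Trace $i^+$ backward in time as follows. It stays in place until a neighbor's workload exceeds its own by at least $\eta/(2T)$, and then it steps to that neighbor. Between steps, (4) gives $\dot m_{i^+}\le\eta/T$. Each step raises the carried workload by at least $\eta/(2T)$. Since workloads are bounded, there are finitely many steps, and $m_{i^+(t)}(t)\ge\overline m-\eta$ on $[0,T]$. The symmetric rule gives a path with $m_{i^-(t)}(t)\le\underline m+\eta$. Simultaneous steps are taken one at a time. The paths cannot meet modulo $N$, so $i^-<i^+<i^-+N$ throughout.

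Fix $v\in(\underline m+\eta,\overline m-\eta)$ and put $y_i=x_i-vi$, so that $y_{i+1}-y_i=m_i-v$. Define
$$Y^-=\min_{i^-\le i\le i^++1}y_i,\qquad Y^+=\max_{i^+\le i\le i^-+N+1}y_i .$$
Since $m_{i^-}<v<m_{i^+}$, neither extremum is attained at an end of its index range. A step of a path only adds or removes an end index. Thus $Y^\pm$ do not jump and are Lipschitz in time.

At a minimizing index, $m_{i-1}\le v\le m_i$, so $\dot y_i=F(m_{i-1},m_i)\ge g(v)$. At a maximizing index the inequalities reverse. Therefore
$$\dot Y^+\le g(v)\le\dot Y^-\quad\text{almost everywhere}.$$
Moreover, $|Y^\pm-y_{i^+}|\le N|R(0)|$ and $Y^-\le y_{i^+}\le Y^+$. Integration gives $|Tg(v)-\Lambda(v)|\le N|R(0)|$, where
$$\Lambda(v)=x_{i^+(T)}(T)-x_{i^+(0)}(0)-v\,\big(i^+(T)-i^+(0)\big).$$
The paths do not depend on $v$, so $\Lambda$ is affine. Hence $T\Delta([\underline m+\eta,\overline m-\eta])\le2N|R(0)|$. Letting $\eta\to0$ proves (5).

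The range always contains $\mu$. By (5), each period of length $4N/b$ either halves its length or ends with length at most $\epsilon$. This proves (6). ∎

Lemma 3.2 suggests spreading the available gain evenly over all scales between $1$ and $\epsilon$. Let $n=\lceil\log_2(1/\epsilon)\rceil+2$, and let $K\in\{1,\dots,n\}$. Start from $H_0=0$. For $k=0,\dots,n-1$, call a dyadic interval $Q\subseteq[0,1]$ of length $2^{-k}$ *frozen* if $H_k$ has slope $\pm1/4$ on it. Obtain $H_{k+1}$ from $H_k$ by adding the tent $\operatorname{dist}(v,\partial Q)/(4K)$ on every such $Q$ that is not frozen.

All slopes are multiples of $1/(4K)$ in $[-1/4,1/4]$. Therefore the law
$$F(a,b)=G(b),\qquad G(v)=\frac v2+H_n(v)\tag{7}$$
is admissible, and the slopes of $G$ lie in $[1/4,3/4]$. If $K=n$, no interval is frozen, and on $[0,1]$
$$G(v)=\frac v2+\frac1{4n}\sum_{k=0}^{n-1}2^{-k}\operatorname{dist}(2^kv,\mathbb Z).$$
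The sum is a partial sum of Takagi's nowhere differentiable function [19].

**Proposition 3.1.** *Let $0<\epsilon<1$. For the law (7), there is a set $B$ with $|B|\le14e^{-K^2/(2n)}$, empty if $K=n$, such that*
$$T_F(N,\epsilon,\mu)\le256NKn\qquad\text{for all }N\ge3\text{ and }\mu\notin B.$$
*In addition, $T_F(N,\epsilon,\mu)\le\frac14N^2\ln(N/\epsilon^2)$ for every $\mu$.*

*Proof.* At a uniformly random point of $[0,1]$, the numbers $4KH_k'$ form a simple random walk stopped at $\pm K$. By the maximal Hoeffding inequality, the maximal frozen intervals have total length at most $2e^{-K^2/(2n)}$. Let $B$ be the union of their concentric sevenfold dilates.

Let $\mu\notin B$, and let $R\subseteq[0,1]$ be an interval with $\mu\in R$ and $|R|>\epsilon$. It contains a dyadic interval $Q$ with $|Q|=2^{-k}>|R|/4$, and $k\le n-1$. The distance from $\mu$ to $Q$ is less than $3|Q|$, so $Q$ is not frozen.

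The function $H_k$ is affine on $Q$, and all finer tents vanish at the ends and midpoint of $Q$. Thus the value of $G$ at the midpoint exceeds the mean of its values at the ends by $|Q|/(8K)$. This excess is at most $2\Delta(R)$. Hence $\beta(R)\ge1/(64K)$, and (6) gives the first claim.

For the second claim, let $V=\sum_i(m_i-\mu)^2$. Since $\sum_i\int_{m_i}^{m_{i+1}}G=0$, summation by parts yields
$$\dot V=-2\sum_i\int_{m_i}^{m_{i+1}}\big(G(m_{i+1})-G(v)\big)\,dv\le-\frac14\sum_i(m_{i+1}-m_i)^2\le-\frac4{N^2}V .$$
The last step uses the spectral gap $4\sin^2(\pi/N)\ge16/N^2$ of the cycle. The claim follows from $V(0)\le N$. ∎

For the lower bound, fix any admissible law. For $\mu\in[1/4,3/4]$, let $m^\mu$ be the solution with
$$m_i^\mu(0)=\mu+\tfrac15\cos(2\pi i/N),$$
and put
$$e^\mu(t)=\frac1N\sum_i|m_i^\mu(t)-\mu|.$$
The function $e^\mu$ is nonincreasing by Lemma 3.1, and $e^\mu(0)\ge1/10$ because $|\cos|\ge\cos^2$. A nonzero trigonometric polynomial of degree at most one has at most two zeros per period. Lemma 3.1 therefore shows that, for all $\mu,\mu'$, all constants $v$ and all shifts $k$,
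$$(m_i^\mu-v)_i\quad\text{and}\quad(m^{\mu'}_{i+k}-m^\mu_i)_i\quad\text{never alternate.}\tag{8}$$

Two notions describe the state of this family at time $t$.

- A compact interval $I\subseteq[1/4,3/4]$ is *unsettled* if $e^\mu(t)\ge3|I|$ for all $\mu\in I$. This property passes to subintervals and to earlier times.
- A value $\mu$ is *$h$-concentrated* if fewer than $N/8$ indices satisfy $|m^\mu_i(t)-\mu|>h$.

The next lemma says that most agents can be far ahead of the average error only for a small set of mean workloads.

**Lemma 3.3.** *Let $N\ge12$, let $I$ be unsettled at time $t$, and put $h=|I|/100$. Any two values in $I$ that are $h$-concentrated at time $t$ differ by at most $2h$.*

*Proof.* Suppose that $\mu,\mu'\in I$ are $h$-concentrated and $\mu'-\mu>2h$. Let $X$ and $X'$ be their sets of indices with deviation greater than $h$. Together these sets have fewer than $N/4$ elements.

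Let $i^+$ maximize $m^\mu$, and let $i^-$ minimize $m^{\mu'}$. Positive and negative deviations from the mean have equal total size, so
$$m^\mu_{i^+}\ge\mu+\tfrac32|I|>\mu'+h,\qquad m^{\mu'}_{i^-}\le\mu'-\tfrac32|I|<\mu-h .$$

For at least $N/2-3\ge N/4$ residues $k$, both open arcs between $i^+$ and $i^--k$ contain at least $N/4$ indices. One of these residues satisfies $i^++k\notin X'$ and $i^--k\notin X$. For this $k$, the vector $d_i=m^{\mu'}_{i+k}-m^\mu_i$ is negative at $i^+$ and at $i^--k$.

Each of the two arcs contains an index $i\notin X$ with $i+k\notin X'$. At such an index, $d_i\ge\mu'-\mu-2h>0$. Thus $d$ alternates, contradicting (8). ∎

**Lemma 3.4.** *There are absolute constants $N_0\ge12$ and $c_1,c_2\in(0,1)$ with the following property. Put*
$$\tau(b)=c_2N\min\{N,1/b\},\qquad \tau(0)=c_2N^2 .$$
*Let $N\ge N_0$, let $I\subseteq[1/4,3/4]$ be a compact interval, and put $h=|I|/100$. If $[\mu-h,\mu+h]\subseteq I$ and $\mu$ is not $h$-concentrated at time $t_0$, then*
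$$e^\mu\big(t_0+\tau(\beta(I))\big)\ge c_1h .$$

*Proof.* The solution $m=m^\mu$ may take values outside $I$, where nothing is assumed about the flatness of $g$. It will therefore be compared with a solution that stays inside $I$. Measure time from $t_0$.

At time zero, one of the sets $\{i:m_i>\mu+h\}$ and $\{i:m_i<\mu-h\}$ has at least $N/16$ elements. By (8), applied with $v$ slightly beyond $\mu\pm h$, this set is an arc. Relabel the agents cyclically so that it contains all $i$ with $0<i<N/16$.

Fix a smooth, nonzero, 1-periodic function $\chi$ with $0\le\chi\le1$ and support in $(0,1/64)+\mathbb Z$. Put $\chi_j(z)=\chi(z-j/64)$ for $j=0,1,2,3$, and put $c_1=\frac14\int_0^1\chi^2$. Let $w$ be the solution with
$$w_i(0)=\mu+h\sum_{j=0}^3(-1)^j\chi_j(i/N).$$
Initially, $m-w$ has the same signs as $m-\mu$. Hence $m-w$ never alternates. By Lemma 3.1, $w$ stays in $[\mu-h,\mu+h]$. Comparing $w$ with its shift shows that $\sum_i|w_i-w_{i-1}|\le Ch$ at all times.

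The four bumps of $w$ are now followed at the speed given by $s=s(I)$. Put
$$\psi^j_i(t)=\chi_j\Big(\frac{i+st}N\Big),\qquad P_j(t)=\sum_i\psi_i^j(t)\,(w_i(t)-\mu).$$
By the definition of $\Delta(I)$ and the Lipschitz bound,
$$F(w_{i-1},w_i)=\ell_I(\mu)+s(w_i-\mu)+\xi_i,\qquad|\xi_i|\le\Delta(I)+|w_i-w_{i-1}|.$$
Summation by parts gives
$$\dot P_j=\sum_i\big[\dot\psi^j_i-s(\psi^j_i-\psi^j_{i-1})\big](w_i-\mu)-\sum_i(\psi^j_i-\psi^j_{i-1})\,\xi_i .$$
The bracket is $O(N^{-2})$ by Taylor's formula, and $\psi^j_i-\psi^j_{i-1}=O(N^{-1})$. Consequently,
$$|\dot P_j|\le Ch\big(\beta(I)+1/N\big).$$

For large $N_0$, a Riemann sum estimate gives $(-1)^jP_j(0)=h\sum_i\chi_j(i/N)^2\ge2c_1Nh$. For small $c_2$, it follows that $(-1)^jP_j\ge c_1Nh$ at time $\tau(\beta(I))$.

If $e^\mu<c_1h$ at that time, then
$$(-1)^j\sum_i\psi_i^j\,(w_i-m_i)>0,\qquad j=0,1,2,3 .$$
The vectors $\psi^0,\dots,\psi^3$ are nonnegative and are supported on disjoint arcs in cyclic order. So $m-w$ alternates, a contradiction. ∎

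From now on, put $\lambda=\lceil300/c_1\rceil$.

**Proposition 3.2.** *Let $N\ge N_0$, and let $I$ be unsettled at time $t$. Divide $I$ into $\lambda$ equal pieces. At least $92\%$ of them are unsettled at time $t+\tau(\beta(I))$.*

*Proof.* With $h=|I|/100$, each piece has length at most $c_1h/3\le h$. Discard the pieces that contain a value which is $h$-concentrated at time $t$. By Lemma 3.3, their total length is at most $4h$. Also discard the pieces within distance $h$ of an end of $I$, whose total length is at most $4h$.

At most $8\%$ of $I$ has been discarded. For $\mu$ in a remaining piece $I'$, Lemma 3.4 gives $e^\mu(t+\tau(\beta(I)))\ge c_1h\ge3|I'|$. ∎

It remains to find many nested intervals on which $g$ is nearly affine. This is done by a random descent with a bias toward larger slopes.

Fix a bias $\nu\in[0,1]$ and thresholds $b_1,b_2,\ldots>0$. Choose $I_0$ uniformly among the 15 equal pieces of $[1/4,3/4]$. It has length $1/30$, so it is unsettled at time $t_0=0$. Step $k$ produces $I_k$ from $I_{k-1}$ in one of two ways.

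- **Flat step.** If $\beta(I_{k-1})\le b_k$, choose uniformly one of the $\lambda$ equal pieces of $I_{k-1}$.
- **Split step.** Otherwise, cut $I_{k-1}$ at the leftmost maximizer of $|g-\ell_{I_{k-1}}|$. Let $u\in(0,1)$ be the relative length of the part with the larger slope. Choose that part with probability $u+\nu u(1-u)$, and the other part otherwise.

Call step $k$ *productive* if it is flat and $I_k$ is unsettled at time $t_{k-1}+\tau(b_k)$. In that case put $t_k=t_{k-1}+\tau(b_k)$, and otherwise put $t_k=t_{k-1}$. By induction, $I_k$ is always unsettled at time $t_k$.

Let $\sigma_k$ be the probability that step $k$ is a split step. It depends only on $g$, $\nu$ and the thresholds.

**Lemma 3.5.** *Let $N\ge N_0$.*

1. *One has $\nu\sum_kb_k\sigma_k\le2$.*
2. *Let $M\ge1$ satisfy $\sum_{k\le M}\sigma_k\le M/50$. Consider the outcomes for which $|I_M|\ge\lambda^{-10M}$ and at least $M/2$ of the first $M$ steps are productive. The union of their intervals $I_M$ has measure at least $\frac18e^{-M\nu^2/2}$.*

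*Proof.* A flat step does not change the expected slope. In a split step from $I$, the two parts have slopes
$$s(I)+\frac{\beta(I)}u\qquad\text{and}\qquad s(I)-\frac{\beta(I)}{1-u}.$$
The expected slope therefore rises by $\nu\beta(I)\ge\nu b_k$. All slopes lie in $[-1,1]$, which proves Claim 1.

Let $\mathcal S$ be the event in Claim 2. By Proposition 3.2, the expected number of unproductive steps is at most $0.02M+0.08M=M/10$.

A flat step raises $\ln(1/|I_k|)$ by $\ln\lambda$. In a split step, each part is chosen with probability at most twice its relative length, so the expected rise is at most $2\ln2$. Hence
$$\mathbb E\ln(1/|I_M|)\le\ln30+M\ln\lambda\le2M\ln\lambda .$$
Two applications of Markov's inequality show that $\mathcal S$ has probability at least $3/5$.

Let $\mathbb P_\nu$ be the distribution of the descent up to step $M$. The possible intervals $I_M$ do not depend on $\nu$. They tile $[1/4,3/4]$, and $\mathbb P_0$ gives each of them probability $2|I_M|$. Relative entropy is bounded by the $\chi^2$ divergence, which equals $\nu^2u(1-u)\le\nu^2/4$ in a split step and zero in a flat step. The chain rule and the data processing inequality give
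$$\frac{M\nu^2}4\ge \mathrm{KL}(\mathbb P_\nu\|\mathbb P_0)\ge\mathbb P_\nu(\mathcal S)\ln\frac1{\mathbb P_0(\mathcal S)}-\ln2 .$$
Since $\mathbb P_\nu(\mathcal S)\ge1/2$, one gets $\mathbb P_0(\mathcal S)\ge\frac14e^{-M\nu^2/2}$. The required measure is $\mathbb P_0(\mathcal S)/2$. ∎

**Theorem 3.1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following claims hold for $N\ge3$, $0<\epsilon\le\epsilon_0$ and $0\le\delta\le1/16$.*

1. *The optimal settling time (3) of admissible laws satisfies*
$$c\,NL\min\{N,L,\sqrt{LD}\}\le T^*(N,\epsilon,\delta)\le C\,NL\min\{N,L,\sqrt{LD}\}.$$
*The upper bound is attained by a law (7) that does not depend on $N$. For $\delta=0$, no mean workload has to be excluded.*
2. *If an admissible law has a drift that is affine on $[0,1]$, then $T_F(N,\epsilon,\mu)\ge cN^2L$ for all $\mu$ in a set of measure at least $1/8$.*

*Proof.* For the upper bound, use Proposition 3.1 with
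$$K=\min\Big\{n,\ \big\lceil\sqrt{2n\ln(14/\delta)}\,\big\rceil\Big\},$$
where $K=n$ if $\delta=0$. Then $|B|\le\delta$, and $256NKn\le CNL\min\{L,\sqrt{LD}\}$. If $N$ is the smallest of the three terms, then $N\le L$, and the second bound of Proposition 3.1 is at most $N^2L$.

For the lower bounds, put $\epsilon_0=\lambda^{-10}$ and first assume $N\ge N_0$. Choose
$$M=\Big\lfloor\frac L{10\ln\lambda}\Big\rfloor,\qquad\nu=\min\Big\{1,\sqrt{\frac D{3M}}\Big\},\qquad b_k=\frac{100}{\nu M}.$$
Then $M\ge L/(20\ln\lambda)$ and $\lambda^{-10M}\ge\epsilon$. Claim 1 of Lemma 3.5 gives $\sum_{k\le M}\sigma_k\le M/50$.

Let $U$ be the set provided by Claim 2 of that lemma. It has positive measure, and for $0<\delta\le1/16$,
$$|U|\ge\tfrac18\delta^{1/6}>\delta .$$
So no set $B$ allowed in (3) contains $U$. Each $\mu\in U$ lies in an interval of length at least $\epsilon$ that is unsettled at time $t_M$. Thus $e^\mu(t_M)\ge3\epsilon$, and
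$$T_F(N,\epsilon,\mu)\ge t_M\ge\frac M2\,c_2N\min\Big\{N,\frac{\nu M}{100}\Big\}.$$
Since $\nu M=\min\{M,\sqrt{MD/3}\}$, this proves Claim 1.

If the drift is affine, all steps are flat. Taking $\nu=0$ and $b_k=1/N$ gives $T_F\ge c_2N^2M/2$ on a set of measure at least $1/8$. This proves Claim 2.

Finally, let $3\le N<N_0$. Equation (4) gives $\|\dot m\|_\infty\le4\|m-\mu\|_\infty$, so $\|m^\mu(t)-\mu\|_\infty\ge e^{-4t}/5$. Hence $T_F\ge L/8$ for all $\mu\in[1/4,3/4]$. Both lower bounds follow after decreasing $c$. ∎

**Remark 3.1.** At an equitable partition, all bars move in the direction given by the sign of $g(\mu)$. An admissible law that leaves these partitions at rest, or that conserves the mean phase as in [1], therefore has zero drift on $[0,1]$. By Claim 2, either property forces quadratic time. There is no conflict with [8], whose lower bound concerns a line and arbitrarily small initial disagreements.

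The law (7) is tuned to the tolerance. The next theorem shows that removing this dependence has a small but unavoidable cost.

**Theorem 3.2.** *Let $\gamma\in\mathbb R$. There exist an admissible law $F$ and a constant $C_F$ such that*
$$\sup_\mu T_F(N,\epsilon,\mu)\le C_F\,NL^2(\ln L)^\gamma\qquad\text{for all }N\ge3\text{ and }0<\epsilon\le\epsilon_0$$
*if and only if $\gamma>1$.*

*Proof.* For $\gamma>1$, choose $a_k$ proportional to $1/((k+2)\ln^\gamma(k+2))$ with $\sum_{k\ge0}a_k=1/4$. The law
$$F(a,b)=\frac b2+\sum_{k\ge0}a_k2^{-k}\operatorname{dist}(2^kb,\mathbb Z)$$
is admissible. The midpoint computation in Proposition 3.1 gives $\beta(R)\ge a_n/16$ whenever $R\subseteq[0,1]$ and $|R|>\epsilon$, where $n=\lceil\log_2(1/\epsilon)\rceil+2$. The required bound follows from (6).

Conversely, it suffices to exclude $\gamma=1$. Fix $F$ and $\eta>0$, and run the descent with $\nu=1$ and $b_k=\eta/(k\ln(k+1))$. These thresholds decrease and their sum diverges. If $\sum_{k\le M}\sigma_k>M/50$ held for all large $M$, summation by parts would give $\sum_kb_k\sigma_k=\infty$, contrary to Lemma 3.5. So Claim 2 of that lemma applies for arbitrarily large $M$.

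For such an $M$, take $\epsilon=\lambda^{-10M}$ and $N\ge\max\{N_0,1/b_M\}$. Some outcome has $|I_M|\ge\epsilon$ and at least $M/4$ productive steps with $k\ge M/4$. For large $M$, this gives
$$\sup_\mu T_F(N,\epsilon,\mu)\ge\frac{c_2N}{\eta}\Big(\frac M4\Big)^2\ln\frac M4\ge\frac c\eta\,NL^2\ln L .$$
Since $\eta$ is arbitrary, no constant $C_F$ exists. ∎

The rotation of the bars also serves the coverage objective of [1]. For a continuous service cost $f$ with $0\le f\le1$, put
$$\hat J(\varphi)=\inf_{p_1,\dots,p_N\in\Omega}\ \sum_i\int_{E_i}f(p_i,q)\rho(q)\,dq .$$
Let $J^*$ be the infimum of $\hat J$ over equitable radial partitions, and let $W=N\mu$ be the total workload.

**Corollary 3.1.** *Let $\mu\ge1/4$ and $0<\zeta\le1$. Use the law (7) with $\epsilon=\zeta/(4N)$ and $K=n$. After time $CN\ln^2(N/\zeta)$, all workloads stay within $\epsilon$ of $\mu$, and every time interval of length $4$ contains an instant at which $\hat J(\varphi)\le J^*+\zeta W$.*

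*Proof.* The first claim is Proposition 3.1. Moving the bars from $x$ to $x'$ reassigns a workload of at most $\sum_i|x_i-x_i'|$, and changes $\hat J$ by at most this amount. In particular $\hat J$ is continuous, so $J^*$ is attained by an equitable partition $x_i^*=x_0^*+i\mu$.

After settling, $\dot x_1\ge m_1/2\ge\mu/4$. In any time interval of length $4$, the first bar therefore meets a bar of the optimal partition. At that instant, after relabeling the optimal partition,
$$\sum_{i=1}^N|x_i-x_i^*|\le N^2\epsilon\le\zeta W .\qquad∎$$

**Remark 3.2.** The circular search of [1] rebalances the workloads at every trial phase. Under (7), one balancing run is followed by a continuous scan of all phases. Selecting the best phase still requires the agents to record and exchange costs, as in [1].

## 4 Case Studies

This section applies the estimates to specific laws. All comparisons are analytical.

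The diffusive law $F(a,b)=b-a$ is the law of [1] for constant $\omega$. Under it, the cosine profile decays exactly at rate $4\sin^2(\pi/N)$, in agreement with Claim 2 of Theorem 3.1. Linear cyclic pursuit, $F(a,b)=b$, keeps the bars rotating, but its drift is affine and the same lower bound applies. Rotation alone therefore does not remove the quadratic time.

Next, take the quadratic law $F(a,b)=(b+b^2)/4$ for $b\in[0,1]$, extended affinely outside this interval. Here $\Delta(I)=|I|^2/16$ for $I\subseteq[0,1]$. By (5), a range of length at most $z$ shrinks to length at most $z/2$ within time $128N/z$. Hence $T_F\le256N/\epsilon$. Conversely, for $N\ge N_0$ and $\epsilon\le\epsilon_0$, apply Proposition 3.2 at time zero to an interval of length $\lambda\epsilon$. This gives
$$\sup_\mu T_F(N,\epsilon,\mu)\ge cN\min\{N,1/\epsilon\}.$$
The quadratic law is thus linear in $N$ at a fixed tolerance, but it loses this advantage at high accuracy.

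The table compares the laws for large $N$ at $\epsilon=1/N$, the order of accuracy used in Corollary 3.1 for fixed $\zeta$.

| Law | Mean workloads considered | Settling time |
|---|---|---|
| Any admissible law with affine drift | worst case | $\Omega(N^2\ln N)$ |
| Quadratic law | worst case | $\Theta(N^2)$ |
| Law (7) with $K=n$ | worst case | $\Theta(N\ln^2N)$ |
| Law (7) tuned to $\delta=1/16$ | all but a set of measure $1/16$ | $\Theta(N\ln^{3/2}N)$ |

By Theorem 3.1, no admissible law improves the order of either of the last two rows.

## 5 Conclusions

This paper determined, up to absolute constants, the optimal settling time of rotational workload partition under static cooperative laws of bounded gain. When $N\ge\ln(1/\epsilon)$, it is $N\ln^2(1/\epsilon)$ in the worst case, and $N\ln^{3/2}(1/\epsilon)$ if a small fixed fraction of mean workloads is excluded. Both orders are attained by collision-free laws built from the Takagi function. Within this class, beating the diffusive time requires that equitable partitions keep rotating.

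The lower bounds use identical agents, nearest-neighbor coupling and monotonicity, and they do not cover laws with memory or clocks. Whether the exponents $2$ and $3/2$ persist for static laws that are not cooperative, or that read more distant workloads, remains open.
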